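# The rightmost fermion in a monotone trap at zero temperature: three types of limit laws and an Efimov analogue of the Tracy–Widom distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ground state of $N$ non-interacting spinless fermions in a fixed one-dimensional potential, confining on the left and with infinitely many bound states. We ask which laws can describe the position of the rightmost fermion as $N\to\infty$. Two answers are known: the Tracy–Widom distribution and the hard-edge Bessel laws. We prove that if the potential is nondecreasing near its right end, with no smoothness assumption, there is exactly one further type. This is a fermionic counterpart of the Fisher–Tippett–Gnedenko theorem. The third type occurs in traps of finite depth. It contains a new family of laws $G_\nu$, $\nu>0$, which is universal for tails $V(x)\sim-(\nu^2+\frac14)/x^2$. We express $G_\nu$ through a delay analogue of the Painlevé II equation, obtain both of its tails, and show that after rescaling it tends to the Tracy–Widom distribution as $\nu\to\infty$.

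## I. INTRODUCTION

### A. Overview

Trapped fermions give one of the few solvable examples of extreme value statistics for strongly correlated variables [1,2]. In the ground state of a harmonic trap their positions are distributed as the eigenvalues of the Gaussian Unitary Ensemble. The position $x_{\max}$ of the rightmost fermion therefore follows the Tracy–Widom (TW) law $\mathcal F_2$ at large $N$ [3].

This behavior is universal. Eisler [4] and Dean, Le Doussal, Majumdar and Schehr [1] derived the Airy kernel for wide classes of smooth traps. Rigorous results are due to Bornemann [5] and to Deleporte and Lambert [6]. A second class, governed by the Bessel kernel [7], appears at hard walls and at repulsive inverse-square walls [5,8]. Other kernels arise when the Fermi energy is tuned to a feature of the potential, such as a step [9]. All these works start from a given kind of potential and compute the limit.

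Appendix A of Ref. [1] describes the basin of attraction of the Airy kernel. It includes traps of finite depth with a tail $-|x|^{-\alpha}$, $0<\alpha<2$, and leaves aside the marginal case $\alpha=2$. For independent variables, basins of attraction come with a classification: the only limit laws of the maximum are those of Gumbel, Weibull and Fréchet [10]. This suggests the converse question. *If the rightmost fermion in a fixed trap has a limit law at all, what can this law be?*

The classical argument rests on independence and does not apply. We show that for monotone traps there are nevertheless three types again, and that the missing one lies in the marginal case of Ref. [1]. For an inverse-square tail the levels accumulate geometrically [11], as in the Efimov effect [12], and the last fermion changes the law of $x_{\max}$ by a finite amount however large $N$ is. To our knowledge, neither the classification nor the resulting distributions have appeared before.

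### B. Model

We set $\hbar=2m=1$ and consider
$$H=-\frac{d^2}{dx^2}+V(x)\tag{1}$$
on an interval $(x_-,x_+)$, with Dirichlet (Friedrichs) boundary conditions. We call $V$ a *trap* if:

- **(T1)** $V$ is locally bounded and bounded below, and either $x_->-\infty$ or $V(x)\to+\infty$ as $x\to-\infty$;
- **(T2)** $H$ has infinitely many eigenvalues $\epsilon_1<\epsilon_2<\cdots$ below its essential spectrum.

The trap is *monotone* if $V$ is nondecreasing near $x_+$. We place the origin inside the interval, and in the monotone case we choose it so that $V$ is nondecreasing on $[0,x_+)$. The potential does not depend on $N$.

Let $\phi_k$ be the real normalized eigenfunctions. The ground state is a determinantal process with kernel $K_N(x,y)=\sum_{k\le N}\phi_k(x)\phi_k(y)$, and
$$F_N(x)=\Pr(x_{\max}\le x)=\mathrm{Det}(I-P_xK_NP_x),\tag{2}$$
where $P_x$ is the projector on the half-line to the right of $x$.

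### C. Outline and summary of the main results

*The three types.* Let $H_W$ be a self-adjoint realization of $-d^2/ds^2+W(s)$, and let $K^E$ be its spectral projector on $(-\infty,E]$. We call
$$G(s)=\mathrm{Det}(I-P_sK^EP_s)\tag{3}$$
the law of $H_W$ filled up to $E$.

- **Type I** is the TW law: $W(s)=s$, filled up to $0$.
- **Type II** consists of the Bessel laws: $W(s)=(\nu^2-\frac14)/s^2$ on $s<0$, with $\nu\ge\frac12$ and the Friedrichs condition, filled up to $1$.
- **Type III** consists of the laws of ladders, defined next, filled up to $-1$.

Let $U$ be nondecreasing on $(0,\infty)$ with $-C/s^2\le U\le0$, and write $(D_\lambda f)(s)=\sqrt\lambda\,f(\lambda s)$. A realization $H_U$ is a *proper ladder* of ratio $\lambda\in(1,\infty)$ if
$$H_UD_\lambda=\lambda^2D_\lambda H_U,\qquad \mathrm{spec}(H_U)\cap(-\infty,0)=\{-\lambda^{2n}:n\in\mathbb Z\}.\tag{4}$$
It is a *degenerate ladder* if $-1$ is its lowest eigenvalue. This is the case $\lambda=\infty$. No symmetry is then required, and (3) is the law of a single particle.

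**Theorem 1.** *Let $V$ be a monotone trap. Suppose that, for some $a_N$ and $b_N>0$, the variable $(x_{\max}-a_N)/b_N$ converges as $N\to\infty$ to a law $G$ that is not a point mass. Up to an affine change of variable, $G$ is of type III if $x_+=\infty$ and $V(\infty)-V(x)=O(x^{-2})$, and it is of type I or II otherwise. The laws of types I and II, and the law of every proper ladder, all arise in this way.*

We do not determine which degenerate ladders arise.

*The Efimov laws.* The basic ladder has $U(s)=-(\nu^2+\frac14)/s^2$ with $\nu>0$. With $K_{i\nu}$ the Macdonald function, set
$$\lambda=e^{\pi/\nu},\qquad \psi(s)=\sqrt{\frac{2\sinh\pi\nu}{\pi\nu}}\,\sqrt s\,K_{i\nu}(s),\tag{5}$$
and for $s,s'>0$ define
$$\mathcal K_\nu(s,s')=\sum_{n\ge0}\lambda^n\psi(\lambda^ns)\psi(\lambda^ns'),\qquad G_\nu(s)=\mathrm{Det}(I-P_s\mathcal K_\nu P_s).\tag{6}$$

**Theorem 2.** *Let $\nu>0$. For every trap, monotone or not, with $x^2V(x)\to-(\nu^2+\frac14)$ as $x\to\infty$, the variable $|\epsilon_N|^{1/2}x_{\max}$ converges in law to $G_\nu$. Conversely, if the limit law of a monotone trap is an affine image of $G_\nu$, then $x_+=\infty$, $V(\infty)$ is finite, and $x^2[V(x)-V(\infty)]\to-(\nu^2+\frac14)$.*

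**Theorem 3.** *For $\nu>0$ and $s>0$,*
$$G_\nu(s)=\prod_{n\ge0}\frac1{1+Q(\lambda^ns)},\qquad Q(s)=\int_s^\infty q(y)^2\,dy,\tag{7}$$
*where $q$ is the unique solution of*
$$q''(s)=\Big(1-\frac{\nu^2+\frac14}{s^2}+2\frac{d^2}{ds^2}\sum_{n\ge0}\ln\big[1+Q(\lambda^ns)\big]\Big)q(s)\tag{8}$$
*with $q\sim-q'\sim\sqrt{\sinh(\pi\nu)/\nu}\;e^{-s}$ as $s\to\infty$. At fixed $\nu$ the tails are*
$$1-G_\nu(s)\sim\frac{\sinh\pi\nu}{2\nu}\,e^{-2s}\quad(s\to\infty),\qquad \ln G_\nu(s)\sim-\frac{2\nu^2}{3\pi^2}\,|\ln s|^3\quad(s\to0).\tag{9}$$
*Finally, for every real $y$,*
$$\lim_{\nu\to\infty}G_\nu\big(\nu+(\nu/2)^{1/3}y\big)=\mathcal F_2(y).\tag{10}$$

Section II shows how the potential can be recovered from laws of the rightmost fermion. This replaces independence in the classical argument. Section III solves the inverse-square ladder and proves Theorem 3. Section IV proves its universality. Section V proves Theorem 1 and the converse part of Theorem 2. Section VI discusses higher dimensions and open problems. The spectral estimates for types I and II are in the Appendix.

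## II. DISTRIBUTION OF THE RIGHTMOST FERMION: GENERAL FRAMEWORK

### A. The determinant in energy space

Let $W$ be locally bounded on an interval with right end $\ell\le\infty$. All our kernels have the form
$$K(s,s')=\int\psi_E(s)\psi_E(s')\,\rho(dE).\tag{11}$$
Here the $\psi_E$ are real solutions of $-\psi''+W\psi=E\psi$ whose mutual Wronskians vanish at $\ell$. We assume that, for every $s$ in the interval,
$$\int_s^\ell dy\int(1+E^2)^2\,\psi_E(y)^2\,\rho(dE)<\infty .\tag{12}$$
Regard $\Psi(s)=(\psi_E(s))_E$ as a vector of $L^2(\rho)$, and let $\Lambda$ be multiplication by $E$. The identity $\mathrm{Det}(I-AA^*)=\mathrm{Det}(I-A^*A)$ gives
$$G(s):=\mathrm{Det}(I-P_sKP_s)=\mathrm{Det}\,B(s),\qquad B(s)=I-\int_s^\ell\Psi(y)\Psi(y)^Tdy.\tag{13}$$
By (12) and the differential equation, $\Psi$ and $\Lambda\Psi$ are locally $H^2$ in $s$, and $B-I$ maps into the domain of $\Lambda$. This justifies the manipulations below.

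### B. Recovering the potential

The next lemma is a form of the Gelfand–Levitan identity. Dyson used this identity for gap probabilities [13], and Abraham and Moses used it to remove bound states [14].

**Lemma 1.** *Suppose $G>0$, and set $X=B^{-1}\Psi$ and $L=(\ln G)'$. Then $L$ is $C^1$ and*
$$L=\Psi^TX,\qquad (B^{-1})'=-XX^T,\qquad X''=(W-2L'-\Lambda)X.\tag{14}$$

*Proof.* The first two formulas follow from $B'=\Psi\Psi^T$. Differentiating $BX=\Psi$ gives $BX'=\Psi'-L\Psi$. Hence
$$\Psi^TX'=X^T\Psi'-L^2,\qquad L'=2X^T\Psi'-L^2.$$
Green's formula reads $\Lambda B-B\Lambda=\Psi\Psi'^T-\Psi'\Psi^T$. Applied to $X$, it gives
$$\Lambda\Psi=B\Lambda X+(X^T\Psi')\Psi-L\Psi'.$$
Differentiating $BX'=\Psi'-L\Psi$ and inserting these relations, we get
$$BX''=(W-\Lambda)\Psi-L'\Psi-L\Psi'-(\Psi^TX')\Psi=(W-2L')\Psi-B\Lambda X.$$
Multiplying by $B^{-1}$ ends the proof. ∎

Suppose that the highest energy $E$ is an atom of $\rho$ of mass one, and let $\tilde G$ be the determinant with this level removed. By Cramer's rule, the component $q=X_E$ satisfies
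$$\frac{\tilde G}{G}=(B^{-1})_{EE}=1+\int_s^\ell q^2,\qquad q''=(W-E-2L')\,q.\tag{15}$$
In particular, two consecutive laws determine any trap up to an additive constant:
$$V-\epsilon_N=\frac{q''}{q}+2(\ln F_N)'',\qquad q^2=-\Big(\frac{F_{N-1}}{F_N}\Big)'.\tag{16}$$

### C. Geometrically spaced levels

Consider a finite or infinite orthonormal family $\psi_0,\psi_1,\dots$ of solutions on $(0,\infty)$, with energies $-\lambda_n^2$. Assume that, for some $\lambda_*>1$,
$$\lambda_0=1,\qquad\lambda_{n+1}\ge\lambda_*\lambda_n,\qquad|\psi_n(s)|\le C\sqrt{\lambda_n}\,e^{-\lambda_ns}.\tag{17}$$

**Lemma 2.** *For $K=\sum_n\psi_n\otimes\psi_n$, one has $G(s)>0$ for $s>0$, and $G(0^+)=0$. With one level, $G'=\psi_0^2$. With more, for $s\ge1$,*
$$G'(s)=\psi_0(s)^2+\psi_1(s)^2+O\big(e^{-2(\lambda_1+\delta)s}\big),\qquad\delta=\min(1,\lambda_*-1).\tag{18}$$
*The implied constant depends only on $C$, $\lambda_*$ and an upper bound for $\lambda_1$.*

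*Proof.* Here $B(s)$ is the Gram matrix of the $\psi_n$ on $(0,s)$, so $G(s)\le\int_0^s\psi_0^2$. This gives $G(0^+)=0$.

If $G(s)=0$, there is a nonzero square summable sequence $(c_n)$ with $\sum c_n\psi_n=0$ on $(0,s)$. Applying the differential operator repeatedly gives $\sum c_n\lambda_n^{2j}\psi_n(x)=0$ for all $j\geq0$ and $0<x<s$. By (17), the function $t\mapsto\sum c_n\psi_n(x)\cos(\lambda_nt)$ is analytic in the strip $|\mathrm{Im}\,t|<x$. Its Taylor coefficients at $0$ vanish, so it is zero. Thus $c_n\psi_n(x)=0$ for all $n$ and all $x\in(0,s)$, a contradiction.

For (18), use the inclusion–exclusion bounds $0\le K(s,s)-G'(s)\le\int_s^\infty R_2(s,y)\,dy$. The two-point function is
$$R_2(s,y)=\sum_{m<n}\big[\psi_m(s)\psi_n(y)-\psi_n(s)\psi_m(y)\big]^2.$$
By (17), its integral is $O(e^{-2(1+\lambda_1)s})$. The terms $n\ge2$ of $K(s,s)$ also fit in the error, since $\lambda_2\ge\lambda_1+\delta$. ∎

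## III. THE ATTRACTIVE INVERSE-SQUARE POTENTIAL

### A. Spectrum and delay equation

Let $U=-(\nu^2+\frac14)/s^2$. The decaying solution at energy $-\beta^2$ is $D_\beta\psi$, with $\psi$ as in (5). Formula 6.521.3 of Ref. [15] gives
$$\langle\psi,D_\beta\psi\rangle=\frac{\sin(\nu\ln\beta)}{\nu\sinh(\ln\beta)},\tag{19}$$
and in particular $\|\psi\|=1$.

The origin is a limit-circle end. Let $H_U$ be the realization defined by requiring the Wronskian with $\psi$ to vanish at $0$. For $\beta\ne1$, Green's formula shows that $D_\beta\psi$ satisfies this condition exactly when (19) vanishes, that is, when $\beta\in\lambda^{\mathbb Z}$. This is the spectrum found by Case [11]. Hence $H_U$ is a proper ladder with law $G_\nu$, and the functions $\psi_n=D_\lambda^n\psi$, $n\ge0$, satisfy (17).

Removing the top level has the same effect as dilating the system, so $\tilde G(s)=G_\nu(\lambda s)$. Equation (15) becomes $G_\nu(\lambda s)=G_\nu(s)[1+Q(s)]$. Iterating gives (7), and the second part of (15) gives (8). Since $B=I+O(e^{-2s})$, we also have $q=\psi+O(e^{-3s})$ and $q'=\psi'+O(e^{-3s})$. This is the stated behavior at infinity.

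For uniqueness, recall that a solution $ce^{-s}M(s)$ of $f''=(1+Y)f$, with $Y$ integrable at infinity and $M(\infty)=1$, satisfies
$$M(s)=1+\frac12\int_s^\infty\big(1-e^{-2(y-s)}\big)Y(y)M(y)\,dy.\tag{20}$$
Take two solutions of (8) and put $\Delta(s)=\sup_{y\ge s}(|M_1-M_2|+|M_1'-M_2'|)$. The nonlinear term in (8) at $y$ involves $q$ and $q'$ only on $[y,\infty)$. On any half-line $y\ge s_0>0$, its values for the two solutions differ by at most $Ce^{-2y}\Delta(y)$. Equation (20) and its derivative then give $\Delta(s)\le C\int_s^\infty y^{-2}\Delta(y)\,dy$, so $\Delta=0$ by Gronwall's inequality.

Equations that couple $s$ and $\lambda s$ also describe the self-similar potentials of Shabat and Spiridonov [16]. A different kernel built from Macdonald functions, with no sum over discrete scales, appears in Ref. [17].

### B. Tails of the distribution

*Right tail.* This follows from (18) and $\psi(s)^2\sim\nu^{-1}\sinh(\pi\nu)\,e^{-2s}$.

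*Left tail.* By (15),
$$r(s):=\frac{G_\nu(s)}{G_\nu(\lambda s)}=\min\Big\{\int_0^sf^2:\ f=\psi_0+\sum_{n\ge1}c_n\psi_n\Big\}.\tag{21}$$
We estimate $r(\lambda^{-m})$ from both sides. The Bessel series gives
$$\psi(x)=\sum_{k\ge0}\mathrm{Re}\big(\alpha_kx^{1/2+i\nu+2k}\big),\qquad\sum_k|\alpha_k|<\infty .$$
The operator $D_\lambda$ multiplies the $k$-th term by $-\lambda^{2k+1}$.

For the upper bound, take $f=\prod_{j=0}^{m-1}(I+\lambda^{-2j-1}D_\lambda)\psi$ in (21). The $k$-th term is then multiplied by $\prod_{j<m}(1-\lambda^{2(k-j)})$. This factor vanishes for $k<m$, and otherwise has modulus at most $\lambda^{2km-m(m-1)}$. Hence $|f|\le C\lambda^{-m(m-1)}$ on $(0,\lambda^{-m})$, and
$$r(\lambda^{-m})\le C\lambda^{-2m(m-1)}.$$

For the lower bound, we construct a function supported in $(0,\lambda^{-m})$ and orthogonal to all $\psi_n$ with $n\ge1$. Fix $h$ of Gevrey class 2, compactly supported in $(0,1)$ and not orthogonal to the term $k=0$ above. Since $U$ is analytic near the support of $h$, we have $\|H_U^jh\|\le C^{j+1}(2j)!^2$. By Euler's identity,
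$$\Phi(E):=\prod_{n\ge1}(1+\lambda^{-2n}E)=\sum_{j\ge0}p_jE^j,\qquad p_j=\frac{\lambda^{-j(j+1)}}{\prod_{i=1}^j(1-\lambda^{-2i})}.$$
Set $v=\sum_jp_jH_U^jD_\lambda^mh$. This function is supported in $(0,\lambda^{-m})$, and for $m\geq2$,
$$\|v\|\le\lambda^{m^2}\sum_j\lambda^{-(j-m)^2}C^{j+1}(2j)!^2\le\lambda^{m^2}e^{C'm\ln m}.$$
Moreover $\langle v,\psi_n\rangle=\Phi(-\lambda^{2n})\langle h,D_\lambda^{-m}\psi_n\rangle$. This is zero for $n\ge1$. For $n=0$ and large $m$, its modulus is at least $c\lambda^{-m}$. The Cauchy–Schwarz inequality in (21) gives
$$r(\lambda^{-m})\ge\langle v,\psi_0\rangle^2/\|v\|^2\ge\lambda^{-2m^2}e^{-C''m\ln m}.$$

Summing the logarithms of $r$, we obtain
$$\ln G_\nu(\lambda^{-m})=-\tfrac23m^3\ln\lambda+O(m^2\ln m).$$
Since $G_\nu$ is monotone and $\ln\lambda=\pi/\nu$, this proves (9).

### C. Crossover to the Tracy–Widom distribution

Put $s=\nu+wy$ with $w=(\nu/2)^{1/3}$. Measured from the Fermi level, the rescaled potential is $w^2[1+U(\nu+wy)]$. It is increasing in $y$ and tends to $y$ as $\nu\to\infty$. Part (iii) of the Proposition in the Appendix gives (10), which completes the proof of Theorem 3.

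Formally, the sum in (8) becomes an integral in this limit, and (8) turns into the Painlevé II equation $\tilde q''=y\tilde q+2\tilde q^3$. We do not use this remark.

## IV. TRAPS WITH AN INVERSE-SQUARE TAIL AND UNIVERSALITY

In this section $x_+=\infty$ and $|V(x)|\le C_0/x^2$ for $x>0$. We assume either that the trap is monotone, or that $x^2V(x)\to-(\nu^2+\frac14)$ with $\nu>0$. Write $\epsilon_N=-\kappa_N^2$, so that $\kappa_N\downarrow0$, and take $\phi_N$ positive at large $x$. Set
$$U_N(s)=\kappa_N^{-2}V(s/\kappa_N),\qquad\varphi_N(s)=\kappa_N^{-1/2}\phi_N(s/\kappa_N).$$

**Lemma 3.** *There is $\lambda_*>1$ such that $\kappa_{N-1}/\kappa_N\ge\lambda_*$ for all $N\ge2$. Every sequence $N\to\infty$ has a subsequence along which the following hold.*

1. *$U_N\to U$ almost everywhere, with $U$ nondecreasing and $-C_0/s^2\le U\le0$. For each $n\in\mathbb Z$, $\kappa_{N-n}/\kappa_N\to\lambda_n\in[0,\infty]$.*
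2. *There is a realization $H_U$ whose negative spectrum consists of the $-\lambda_n^2$ with $0<\lambda_n<\infty$. Its eigenfunctions are $\psi_n=D_{\lambda_n}\lim\varphi_{N-n}$. Those with $n\ge0$ satisfy (17), with constants independent of the subsequence.*
3. *$\kappa_Nx_{\max}$ converges to the law of $H_U$ filled up to $-1$.*

*Proof.* The main step is the bound
$$|\varphi_N(s)|\le Ce^{-s}\quad(s\ge0),\qquad\int_{s<0}\varphi_N^2\to0.\tag{22}$$
We first show that $\phi_N^2\le C\kappa_N$ on a fixed half-line $[x_0,\infty)$, dropping the index $N$.

*Monotone case.* On $\{x\ge0:V<\epsilon\}$, Sonin's function $\phi^2+\phi'^2/(\epsilon-V)$ is nondecreasing. To the right of this set, $|\phi|$ is convex and decays, so it has no critical point. Let $\bar x$ be the last point at which $|\phi|$ attains its maximum on $[0,\infty)$. A zero of $\phi$ beyond $\bar x$ would be followed by a critical point where $|\phi|\ge|\phi(\bar x)|$, which is impossible. Thus $\phi>0$ and $\phi''\le\kappa^2\phi$ on $[\bar x,\infty)$. The maximum principle gives $\phi(x)\ge\phi(\bar x)e^{-\kappa(x-\bar x)}$ there, and normalization gives $\phi(\bar x)^2\le2\kappa$.

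*Inverse-square case.* Write $\phi=\sqrt x\,y(t)$ with $t=\ln x$, so that
$$\ddot y=\big(\tfrac14+x^2V+\kappa^2x^2\big)y.$$
For suitable fixed $x_0$ and $c$, the bracket is within $\nu$ of $-\nu^2$ on $[x_0,c/\kappa]$. There $\mathcal E=\dot y^2+\nu^2y^2$ satisfies $|\dot{\mathcal E}|\le\mathcal E$. Hence
$$x\mathcal E=(x\phi'-\phi/2)^2+\nu^2\phi^2$$
is nondecreasing. On $s\ge c/2$, the function $\varphi_N$ has norm at most one and solves an equation with bounded coefficients. So $\varphi_N$ and $\varphi_N'$ are bounded on $s\ge c$. This gives $x\mathcal E\le C\kappa$ at $x=c/\kappa$, and therefore $\phi^2\le C\kappa$ on $[x_0,\infty)$.

*Completion of (22).* By (T1), the solution $u_\epsilon$ obeying the left boundary condition can be chosen nonzero and continuous in $\epsilon$ near $0$, both locally uniformly and in $L^2(x_-,x_0)$. Write $\phi_N=c_Nu_{\epsilon_N}$. The bound on $[x_0,x_0+1]$ gives $c_N^2\le C\kappa_N$. Thus $\varphi_N$ is bounded on $s\ge0$ and its mass on $s<0$ tends to zero. Finally, (20) with $Y=U_N$ gives $|M-1|\le\frac12$ beyond a fixed value of $s$. This yields the factor $e^{-s}$.

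*Compactness.* Helly's theorem, or the assumed tail, gives the limit $U$. By (22) and the differential equation, a subsequence of $\varphi_N$ converges in $L^2$ and locally uniformly on $(0,\infty)$. If $\kappa_{N-1}/\kappa_N\to1$ along a subsequence, we would obtain two orthonormal decaying solutions of $f''=(1+U)f$, which is impossible. This gives $\lambda_*$. A diagonal extraction gives the $\lambda_n$ and $\psi_n$, and (22) gives (17).

*The limit operator.* Sonin's function at energy $1$ shows that all solutions at this energy are bounded near $0$. So $0$ is a limit-circle end for $U$. Define $H_U$ by requiring the Wronskian with $\psi_0$ to vanish at $0$.

Let $H_N$ be the rescaled Hamiltonian. Take $f\in L^2$ with compact support in $(0,\infty)$, take $z\notin\mathbb R$, and put $u_N=(H_N-z)^{-1}f$. A weak limit $u$ solves $-u''+(U-z)u=f$ on $(0,\infty)$. The identity $\langle\varphi_N,f\rangle=(-1-z)\langle\varphi_N,u_N\rangle$ passes to the limit. By Green's formula, it then says that $u$ obeys the boundary condition. Hence $u=(H_U-z)^{-1}f$, and the spectral measures of $f$ converge weakly. Their atoms on the negative axis are geometrically separated, so part 2 follows.

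Part 3 follows from (22), the geometric growth of $\kappa_{N-n}/\kappa_N$, and dominated convergence in the Fredholm series. ∎

*Proof of the first part of Theorem 2.* Every subsequential limit has $U=-(\nu^2+\frac14)/s^2$. Its $\psi_0$ is a normalized decaying solution, so it is the function (5). Hence $H_U$ is the ladder of Section III, and the law is $G_\nu$ along every such subsequence. ∎

## V. GENERAL MONOTONE TRAPS: THE THREE TYPES

We now assume the hypotheses of Theorem 1. We use Khinchin's convergence of types theorem [10]. It states that if a sequence of distributions converges under two affine normalizations, and neither limit is a point mass, then the relative affine maps converge to a nonsingular map taking one limit to the other.

### A. The width of the edge

For $0<x<x_+$, define
$$w(x)=\sup\big\{w>0:\ [x-w,x+w]\subset(0,x_+),\ \ w^2[V(x+w)-V(x-w)]\le1\big\}.\tag{23}$$
This is a version of the width $|V'|^{-1/3}$ of Ref. [1] that needs no smoothness. The function $w$ is positive and 1-Lipschitz.

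Suppose that $x_+=\infty$ and $\liminf_{x\to\infty}w(x)/x>0$. Then, for some $c>0$ and all large $x$, we have $V((1+c)x)-V(x)\le(cx)^{-2}$. Summing gives $V(\infty)-V(x)=O(x^{-2})$. We call traps with this last property *marginal*.

For a non-marginal trap we select good points, as in Zalcman's rescaling lemma [18].

- If $x_+<\infty$, let $x_n$ minimize $w$ on $[x_+/2,\,x_+-1/n]$.
- If $x_+=\infty$, choose $y_n\to\infty$ with $w(y_n)/y_n\to0$, and let $x_n$ minimize $w(x)/(x-y_n/2)$ on $(y_n/2,\,y_n]$.

Put $w_n=w(x_n)$. In both cases $x_n\to x_+$ and $w_n/x_n\to0$. Also $w(x_n+sw_n)\ge(1-o(1))w_n$ for each fixed $s\le0$. Define
$$W_n(s)=w_n^2\,[V(x_n+sw_n)-V(x_n)],$$
with $V=+\infty$ from $x_+$ onward. For each $s\le0$ and large $n$, Eq. (23) gives
$$W_n(s+\tfrac12)-W_n(s-\tfrac12)\le4,\qquad W_n(2)-W_n(-2)>\tfrac14.$$
A subsequence therefore converges to a nondecreasing, nonconstant function $W$ with $W(s)\ge-4(1+|s|)$. This is an *edge profile* in the sense of the Appendix.

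Fix $E\in(\inf W,\sup W)$, and let $N_n$ be the number of levels up to $V(x_n)+E/w_n^2$. For large $n$ this energy lies below the essential spectrum, so $N_n$ is finite. The Proposition in the Appendix shows that $F_{N_n}(x_n+w_ns)$ tends to the law $G_E$ of $H_W$ filled up to $E$. The limit kernel has infinite trace, so $N_n\to\infty$. By convergence of types, *all the laws $G_E$ are affine images of $G$.*

### B. Non-marginal traps: Airy or Bessel

**Lemma 4.** *Let $W$ be an edge profile, finite on $(-\infty,\ell)$ and infinite beyond $\ell$. Suppose that all its laws $G_E$ are affine images of one another. Then either $\ell=\infty$ and $W=cs+c'$ with $c>0$, or $\ell<\infty$ and $W=c/(\ell-s)^2+c'$ with $c\ge0$.*

*Proof.* Fix $E_0$ and write $G_E(s)=G_{E_0}(\beta_Es+\tau_E)$. The parameters are continuous in $E$, by convergence of types.

*The affine maps.* If $\ell=\infty$, then $\beta_E=1$. Otherwise the map would have a fixed point, at which $G_E=G_{E_0}$, contradicting the strict monotonicity in $E$. If $\ell<\infty$, translate so that $\ell=0$. This is the right end of the support of every $G_E$, so $\tau_E=0$. In each case one parameter remains. It is an injective continuous function of $E$, so it fills an interval.

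*Removing a thin layer of levels.* Apply Lemma 1 at Fermi level $E$. The components of $X=\Psi+(I-B)X$ are
$$X_{E'}(s)=\psi_{E'}(s)+\int_s^\ell\psi_{E'}(y)\,\Psi(y)^TX(s)\,dy.\tag{24}$$
This expression is continuous in $E'$, locally uniformly in $s$. Its value $q_E$ at $E'=E$ therefore solves
$$q_E''=(W-E-2L_E')\,q_E,\qquad L_E=(\ln G_E)'.\tag{25}$$
The function $q_E$ is not identically zero. Otherwise (24) would give $\psi_E(s)^2\le C\|\Psi(s)\|^2\int_s^\ell\psi_E^2$ near $\ell$, and Gronwall's inequality would force $\psi_E=0$.

For $E'<E$, let $X_2$ be the restriction of $X$ to energies in $(E',E]$. Let $S$ be the inverse of the corresponding diagonal block of $B^{-1}$. The Schur complement formula gives $L_E-L_{E'}=X_2^TSX_2$. Since $B^{-1}-I$ is compact and $\rho$ has no atom at $E$, we have $\|S-I\|\to0$ as $E'\uparrow E$. Hence
$$q_E(s)^2=\lim_{E'\uparrow E}\frac{L_E(s)-L_{E'}(s)}{\rho((E',E])}.\tag{26}$$

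*Symmetry of the potential.* With $L=L_{E_0}$, we have $L_{E'}(s)=\beta_{E'}L(\beta_{E'}s+\tau_{E'})$. Divide $L_E-L_{E'}$ by the increment of the remaining parameter instead. The limit is $\chi(\beta_Es+\tau_E)$, where $\chi(y)=L'(y)$ for translations and $\chi(y)=(yL(y))'$ for dilations. The function $\chi$ is not identically zero, since a distribution function cannot be a pure exponential on $\mathbb R$ or a pure power on $(-\infty,0)$.

Comparing with (26), we see that $q_E(s)^2$ is a nonzero multiple of $\chi(\beta_Es+\tau_E)$, and hence of $q_{E_0}(\beta_Es+\tau_E)^2$. The zeros of $q_E$ are isolated, so (25) yields, almost everywhere,
$$W(s)-E=\beta_E^2\,\big[W(\beta_Es+\tau_E)-E_0\big].\tag{27}$$
If $\ell=\infty$, the measure $dW$ is invariant under an interval of translations, so it is a multiple of $ds$. If $\ell=0$, the measure $s^2\,dW$ is invariant under an interval of dilations, so it is a multiple of $ds/|s|$. ∎

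This proves that $G$ is of type I or II for non-marginal traps.

### C. Marginal traps: ladders

Normalize $V(\infty)=0$, so that Lemma 3 applies. By Lemma 2 and (20), every subsequential limit law of $\kappa_Nx_{\max}$ has left endpoint $0$ and a right tail proportional to $e^{-2s}$. These laws are all affine images of $G$, and the two properties fix the affine map. They therefore coincide, and we call the common law $G$.

If some subsequence has $\lambda_1=\infty$, then $G$ is the law of a degenerate ladder and we are done. Otherwise the ratios $\kappa_{N-1}/\kappa_N$ are bounded. We show that all subsequences give the same proper ladder.

For a limit potential $U$, put $A_U(s)=s\int_s^\infty U$. Equation (20) gives
$$\psi_0(s)^2=c^2e^{-2s}\big[1+A_U(s)/s+O(s^{-2})\big].$$
By (18), $c^2=\lim e^{2s}G'(s)$ does not depend on the subsequence. Using (18) again, we get
$$|A_U(s)-\Theta(s)|\le\frac Cs\quad(s\ge1),\qquad\Theta(s):=s\big[c^{-2}e^{2s}G'(s)-1\big].\tag{28}$$
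The function $\Theta$ and the constant $C$ are the same for all subsequential limits.

Replacing $N$ by $N-n$ gives another such limit, in which $A_U(s)$ is replaced by $A_U(s/\lambda_n)$. Applying (28) to it gives
$$|A_U(s)-\Theta(\lambda_ns)|\le\frac{C}{\lambda_ns}\qquad(\lambda_ns\ge1).\tag{29}$$
Let $\lambda$ be the value of $\lambda_1$ for one subsequence. The cases $n=0$ and $n=1$ of (29) show that $\Theta(\lambda s)-\Theta(s)\to0$ as $s\to\infty$. For any subsequence, letting $n\to\infty$ in (29) then shows that $A_U(\lambda s)=A_U(s)$.

Two functions with this periodicity that differ by $O(1/s)$ are equal. By (28), the potential $U$ is therefore the same for all subsequences, and it satisfies $U(s)=\lambda^2U(\lambda s)$. The normalized decaying solution $\psi_0$ is then unique as well, so $\psi_1=D_{\lambda_1}\psi_0$. By (18),
$$G'(s)-\psi_0(s)^2\sim c^2\lambda_1e^{-2\lambda_1s},$$
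which determines $\lambda_1$.

Hence $\kappa_{N-1}/\kappa_N\to\lambda$, and $\lambda_n=\lambda^n$ for all $n\in\mathbb Z$. The boundary condition of $H_U$ is defined equally by $\psi_0$ and by $\psi_1=D_\lambda\psi_0$, so it is invariant under $D_\lambda$. Thus (4) holds, and $G$ is of type III.

### D. Occurrence of the laws, and the basin of $G_\nu$

*Types I and II.* Take $V(x)=x$ on a right half-line, or $V(x)=(\nu^2-\frac14)/(x_+-x)^2$ on a bounded interval. A translation by $\epsilon_N$ in the first case, and a dilation by $\epsilon_N^{1/2}$ about $x_+$ in the second, produce exactly the model potential on a growing interval. Part (iii) of the Proposition applies.

*Proper ladders.* Let $u$ be the real zero-energy solution obeying the boundary condition of $H_U$. It is unique up to a factor, so $D_\lambda u$ is proportional to $u$. It has a zero $x_1$, since otherwise the minimal operator would be nonnegative and $H_U$ would have at most one negative eigenvalue. Then $u$ vanishes on all of $x_1\lambda^{\mathbb Z}$. By Sturm's theorem, $V=U$ on $(x_1,\infty)$ satisfies (T2), so it is a monotone trap.

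Choose integers $n(N)$ and a subsequence with $\kappa_N\lambda^{n(N)}\to\beta\in[1,\lambda]$. By Lemma 3, along a further subsequence $D_\lambda^{n(N)}\phi_N$ converges in $L^2$ to a normalized solution $f$ for $U$ at energy $-\beta^2$. Both $u$ and $\phi_N$ vanish at $x_1$, so
$$u\phi_N'-u'\phi_N=\kappa_N^2\int_{x_1}^xu\,\phi_N.$$
Dilating and passing to the limit gives $uf'-u'f=\beta^2\int_0^suf$, which vanishes as $s\to0$. Hence $f$ is an eigenfunction of $H_U$, and $\beta\in\lambda^{\mathbb Z}$. Every limit operator in Lemma 3 is therefore $H_U$. This completes the proof of Theorem 1.

*Converse part of Theorem 2.* Laws of types I and II have support unbounded on the left. A monotone trap attracted to $G_\nu$ is therefore marginal, and the law $G$ of Section V C is $G_\nu$.

It is not the law of a degenerate ladder. Indeed, for $s\le1$ the equation $\psi''=(1+U)\psi$ has bounded coefficients in the variable $\ln s$. This forces $\int_0^s\psi^2\ge cs^C$, contradicting (9).

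Estimate (28) also holds for the ladder of Section III, so $\Theta(s)\to-(\nu^2+\frac14)$. By (29), $U=-(\nu^2+\frac14)/s^2$. The monotone functions $U_N$ converge to $U$ locally uniformly, and the ratios $\kappa_{N-1}/\kappa_N$ are bounded. Hence $x^2V(x)\to-(\nu^2+\frac14)$. ∎

## VI. DISCUSSION AND OPEN PROBLEMS

### A. Higher dimensions

For smooth confining isotropic traps in $d\ge2$, the distance $r_{\max}$ of the farthest fermion has Gumbel fluctuations [19]. Theorem 2 gives a different answer for inverse-square tails.

Let $V(r)$ be bounded, with $r^2V(r)\to-g$, and put $\nu_l^2=g-(l+d/2-1)^2$. Assume that $\nu_0^2>0$ and that no $\nu_l$ vanishes. Fill all levels up to $\mu<0$. Let $-k_l^2$ be the highest filled level of angular momentum $l$, and $m_l$ the number of spherical harmonics of degree $l$. Then, uniformly in $r$ as $\mu\uparrow0$,
$$\Pr(r_{\max}\le r)=\prod_{l:\ \nu_l^2>0}G_{\nu_l}(k_lr)^{m_l}+o(1).\tag{30}$$

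To see this, note that the Gram matrix over a ball splits into angular sectors [19]. The sectors with $\nu_l^2<0$ hold finitely many bound states in total, by Kneser's criterion and Hardy's inequality. Theorem 2 applies to each remaining sector, because its proof used the left end only through the continuity of $u_\epsilon$, which holds for the regular radial solution. In particular, for $(d/2-1)^2<g<d^2/4$ the limit law is $G_{\nu_0}$ itself.

### B. Comparison with independent variables

Apart from the hard wall, the linear and inverse-square model potentials are those whose width $(V')^{-1/3}$ is an affine function of $x$. Its slope $\xi$ plays the role of the classical extreme value index.

| Slope | Fermionic law | Support | Classical analogue |
|---|---|---|---|
| $\xi<0$ | Bessel, $\nu^2=\frac14-\frac1{2\xi^3}$ | $(-\infty,0]$ | Weibull |
| $\xi=0$ | Tracy–Widom | $\mathbb R$ | Gumbel |
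| $0<\xi<2^{1/3}$ | $G_\nu$, $\nu^2=\frac1{2\xi^3}-\frac14$ | $[0,\infty)$ | Fréchet |

The first of the conditions for the Airy basin in Ref. [1], $|V''|\ll|V'|^{4/3}$, says that this slope tends to zero. The analogy concerns supports and symmetries, not tails: unlike the Fréchet law, $G_\nu$ decays exponentially on the right.

### C. Conclusion

For monotone one-dimensional traps at zero temperature, the existence of a limit law for the rightmost fermion forces that law to be of Airy, Bessel or ladder type. The marginal case left open in Ref. [1] produces the new universal laws $G_\nu$.

Several questions remain. We have not determined which degenerate ladders occur, nor listed the log-periodic potentials that satisfy (4). Our classification does not cover non-monotone potentials, and our results do not cover inverse-square tails on both sides of the line. Finally, a trap of finite depth loses its particles at positive temperature. It is thus unclear whether $G_\nu$ has a deformation comparable to the finite-temperature Tracy–Widom law of Ref. [1].

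## APPENDIX: EDGE PROFILES AND CONVERGENCE OF THE KERNEL

An *edge profile* is a nondecreasing, nonconstant function $W:\mathbb R\to(-\infty,+\infty]$ with $W(s)\ge-C(1+|s|)$. Let $J=(-\infty,\ell)$ be the interior of $\{W<\infty\}$, and put $I_W=(\inf W,\sup W)$. All operators below have the Friedrichs condition at their right end. Beyond that end, potentials are set to $+\infty$ and wave functions to zero.

**Proposition.** *Let $W$ be an edge profile and let $E\in I_W$.*

*(i) $H_W$ needs no boundary condition at $-\infty$. The kernel $K^E$ satisfies (11) and (12), and the spectral measure $\rho$ has no atoms in $I_W$ and charges every subinterval of $I_W$.*

*(ii) The law $G_E$ of $H_W$ filled up to $E$ is a continuous distribution function. For $s\in J$, $G_E(s)$ lies in $(0,1)$ and is continuous and strictly decreasing in $E$.*

*(iii) Let $H_n$ be self-adjoint realizations whose potentials $W_n$ are nondecreasing on $[-R_n,\infty)$, with $R_n\to\infty$. If $W_n\to W$ at the continuity points of $W$, then the law of $H_n$ filled up to $E$ tends to $G_E$.*

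Part (iii) uses the resolvent method of Borodin and Olshanski [20] and Bornemann [5]. The bounds (A2) below supply the convergence of traces, which that method does not give by itself.

*Eigenfunction expansion.* Consider any realization $H$ whose potential $W$ is nondecreasing on $[x,\ell)$. The right end contributes no essential spectrum below $\sup W$. We use the following consequence of Weyl–Titchmarsh theory [21]. For $E<\sup W$ there is a nonzero real solution $\psi_E$ obeying the right boundary condition. It can be chosen analytic in $E$, both locally uniformly and in $L^2(s,\ell)$. Below $\sup W$, the spectral resolution of $H$ is $\psi_E\otimes\psi_E\,\rho(dE)$ for a locally finite measure $\rho$.

*Two bounds.* Let $p>0$, and let $\eta$ rise linearly from $0$ at $x$ to $1$ at $x+1/p$. Integration by parts gives
$$\|(\eta f)'\|^2+\int[W-W(x)]\,|\eta f|^2=\mathrm{Re}\,\langle\eta^2f,(H-W(x))f\rangle+\|\eta'f\|^2.\tag{A1}$$
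Let $\Pi$ be a spectral projector on energies within $4p^2$ of $W(x)$. For $f=\Pi f$ of norm one, the right side is at most $5p^2$. Hence, for $y,y'\ge x+1/p$,
$$|f(y)|^2\le3p,\qquad|f(y)-f(y')|\le3p\,|y-y'|^{1/2}.$$
So $\Pi(y,y)\le3p$, and the kernel of $\Pi$ is Hölder continuous there with constants depending only on $p$.

If $E\le W(x)-p^2$, the maximum principle gives $|\psi_E(y)|\le|\psi_E(y')|e^{-p(y-y')}$ for $x\le y'\le y$. Energies with $W(x)-E\in[p^2,4p^2)$ therefore contribute at most $Cp\,e^{-2p(y-x)}$ to the density at $y\ge x+1/p$. Summing over the scales $2^jp$ gives, for $y\ge x+1/p$ and an absolute constant $C$,
$$K^E(y,y)\le\begin{cases}Cp,&E\le W(x)+p^2,\\ Cp\,e^{-2p(y-x)},&E\le W(x)-p^2.\end{cases}\tag{A2}$$
The same dyadic bounds give (12) for large negative energies. On a compact range of energies, (12) follows from the continuity of $\psi_E$.

*Proof of (i).* Let $f\ne0$ be a real solution at energy $E\in I_W$. The function $f'^2+(E-W)f^2$ is nonincreasing, and it is positive where $W<E$. It is thus at least some $c>0$ on a left half-line. Integrate over $[-2R,-R]$, and bound $\int f'^2$ by integration by parts against a cutoff. Using $|W|\le CR$, we get for large $R$
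$$cR\le CR\int_{-2R-1}^{-R+1}f^2.$$
So no nonzero solution is square integrable at $-\infty$. This end is therefore limit-point, and $E$ is not an eigenvalue. Nor is $E$ in the resolvent set, since there a solution square integrable at $-\infty$ exists.

*Proof of (ii).* The operator $P_sK^EP_s$ is nonzero and of trace class, so $G_E(s)<1$ on $J$. Its trace tends to $0$ as $s\to\ell$. It tends to $\infty$ as $s\to-\infty$, because $K^E$ has infinite rank. Hence $G_E$ is a continuous distribution function.

If $G_E(s)=0$, then $K^Ef=f$ for some nonzero $f\in L^2(s,\ell)$. The analytic function $E'\mapsto\langle f,\psi_{E'}\rangle$ then vanishes $\rho$-almost everywhere on $(E,\sup W)$. By (i) it vanishes identically, so $K^Ef=0$, a contradiction. Continuity and strict monotonicity in $E$ now follow from the properties of $\rho$.

*Proof of (iii).* Take $f\in L^2$ with compact support in $J$, take $z\notin\mathbb R$, and put $u_n=(H_n-z)^{-1}f$. A weak limit $u\in L^2$ solves $-u''+(W-z)u=f$ on $J$. By (A1) and Fatou's lemma, $u$ vanishes beyond $\ell$ and has finite energy near $\ell$, so it obeys the Friedrichs condition. Thus $u=(H_W-z)^{-1}f$, and the spectral measures of $f$ converge weakly. Since $E$ is not an eigenvalue, $\langle f,K_n^Ef\rangle\to\langle f,K^Ef\rangle$.

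On any right half-line, (A2) shows that the kernels $K_n^E$ are uniformly bounded and that very negative energies contribute uniformly little. The remaining part is uniformly Hölder continuous. Hence $K^E_n\to K^E$ locally uniformly on $J\times J$.

Finally, apply the second bound in (A2) at a continuity point where $W>E$. It dominates $K_n^E(y,y)$ by a decaying exponential at large $y$. If $\ell<\infty$, the same bound with $p$ arbitrarily large shows that $K_n^E(y,y)\to0$ for $y>\ell$. Hadamard's inequality $\det[K(y_i,y_j)]\le\prod_iK(y_i,y_i)$ and dominated convergence in the Fredholm series complete the proof. ∎
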